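# Global approximate controllability of the cardiac tridomain model by one scalar current with a generic electrode pattern

Claude

*Autonomous unpublished manuscript*

*Keywords:* Approximate controllability; Scalar control; Saturation; Cardiac electrophysiology; Tridomain model

**Abstract.** We study the tridomain equations of electrocardiology with FitzHugh–Nagumo kinetics in dimension two or three, driven by a bath current $I(t)p(x)$. The electrode pattern $p$ is fixed and may have arbitrarily small support. The only control is the scalar waveform $I$, whose amplitude is not restricted. The domain and the conductivities are smooth, the intra- and extracellular conormals are parallel on the boundary, and the anisotropy ratios are arbitrary. For a residual set of smooth patterns we prove that the waveform can steer any state arbitrarily close to any other in any positive time. It can also make the transmembrane potential track any prescribed evolution arbitrarily well in $L^2$, so the optimal tracking cost tends to zero with the regularization parameter. One forcing profile is not enough for the usual saturation method. We obtain the missing directions from fine stripes, whose diffusion is rectified by the cubic ionic current.

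## 1. Introduction

### 1.1. Scope

Cardiac tissue lying in a conducting fluid can be described by the tridomain model [3,11], which couples the two media of the bidomain equations to a third one, the bath. Ainseba, Bendahmane and Ruiz-Baier [2] used this model to pose defibrillation as an optimal control problem for a current injected into the bath. In their computations a current supported in two small discs damps most of an excitation wave, and the optimal cost decreases with the price put on the current. This raises the question of what such a current is able to do at all. A device meets the question in its sharpest form: once the electrodes are in place, only one function of time remains to be chosen.

In this paper we show that one function of time is enough. We assume smooth data, cubic kinetics and a standard condition on the fibers at the boundary. Then every smooth electrode pattern has arbitrarily small perturbations, supported in any given ball, with the following property. By the choice of the waveform alone, the transmembrane potential of the whole tissue can be made to follow any evolution as closely as we wish in $L^2$. Both the potential and the recovery variable can be brought close to any final state in any time. The amplitude of the waveform is not bounded in these results.

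The current acts on the membrane through a fixed profile $\zeta$, the activating function [22]. Short strong pulses, combined with the cubic term, allow one to add any odd function of $\zeta$ to the potential. All these functions are constant on the level sets of $\zeta$, and in dimension two or three the usual argument stops here. We go further by writing large, fine stripes along the level sets and erasing them an instant later. In between, diffusion lowers their contrast at a rate that depends on their local spacing. The cubic term converts this loss into a residue that does not oscillate and that varies along the level sets. Iterating, we obtain all derivatives of $\zeta^2$ along its own gradient lines. For a generic pattern these separate the points of a set of full measure. The bath is used in this last step: it makes the equation for the applied field of fourth order, and this is why no condition on the anisotropy ratios is needed.

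The controllability and stabilization results in electrocardiology that we know of concern the monodomain reduction. They include local feedback stabilization [8,9], tracking of finitely many outputs [6], null controllability of a model without recovery variable [4], and local controllability in one dimension by moving controls [19]. For the heat equation with cubic absorption, a localized control cannot give global approximate controllability, because the solution obeys a bound independent of the control away from the control region (see [14] and its references).

Our starting point is the saturation method of Jurdjevic and Kupka [18] and Agrachev and Sarychev [1]. It was developed for reaction–diffusion equations by Glatt-Holtz, Herzog and Mattingly [16] and Nersesyan [20], and Buffe, Duca and Parada [10] recently linked it to the Stone–Weierstrass theorem. Lemma 4.1 below is taken from that method. Its new directions are pointwise products of the given profiles, so it needs several profiles. Directions of the form $|\nabla\varphi|^2$ are known in bilinear control [12,13], where they come from conjugating the Laplacian by an exponential. That mechanism is not available for an additive control, and Proposition 4.1 replaces it. Our genericity argument is modeled on Takens' embedding by derivatives [23]. To our knowledge, global approximate controllability by a single scalar input has not been proved before for a reaction–diffusion equation in more than one space dimension, even with a profile that is not localized (see Remark 6.1).

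The remainder of this section presents the model. Section 2 reduces it to an evolution equation and collects the estimates we need. The main results are stated in Section 3. Section 4 contains the saturation argument, Section 5 the genericity theorem, and Section 6 the proofs of the control results. Section 7 discusses what remains open.

### 1.2. The tridomain model with a fixed electrode pattern

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and $\Omega_T=\Omega\times(0,T)$. The unknowns are the intracellular, extracellular and bath potentials $u_i,u_e,u_s$, the transmembrane potential $v=u_i-u_e$, and the recovery variable $w$. After absorbing the capacitance and the surface-to-volume ratio into the coefficients, the model of [2] reads

$$
\begin{aligned}
&\partial_t v-\nabla\cdot(\mathbf M_i\nabla u_i)+I_{\rm ion}(v,w)=0,\\
&\partial_t v+\nabla\cdot(\mathbf M_e\nabla u_e)+I_{\rm ion}(v,w)=\gamma(u_e-u_s),\\
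&-\nabla\cdot(\mathbf M_s\nabla u_s)=I(t)p(x)+\gamma(u_e-u_s),\\
&\partial_t w=av-bw,\qquad (x,t)\in\Omega_T,
\end{aligned}
\tag{1.1}
$$

with $\mathbf M_k\nabla u_k\cdot\mathbf n=0$ on $\partial\Omega$ for $k\in\{i,e,s\}$, and $(v,w)(0)=(v_0,w_0)$. Here $\gamma$ is the conductance between tissue and bath, and

$$I_{\rm ion}(v,w)=\kappa\big(w+v(v-1)(v-\theta)\big).$$

A *pattern* is a function $p\in C^\infty(\overline\Omega)$ with $\int_\Omega p=0$. An electrode pair corresponds to a pattern that is positive on one small set, negative on another, and zero elsewhere. The control is the *waveform* $I$. Throughout the paper we assume:

**(H1)** $\Omega$ is bounded and connected, with smooth boundary. The tensors $\mathbf M_i,\mathbf M_e,\mathbf M_s$ are smooth, symmetric and positive definite on $\overline\Omega$. The constants satisfy $\gamma,\kappa,a,b>0$ and $0<\theta<1$.

**(H2)** The vectors $\mathbf M_i\mathbf n$ and $\mathbf M_e\mathbf n$ are parallel at each point of $\partial\Omega$.

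**Remark 1.1.** For tensors of the form $\sigma^t\mathbf I+(\sigma^l-\sigma^t)\mathbf a_l\mathbf a_l^T$, condition (H2) holds when the fiber direction $\mathbf a_l$ is tangent or normal to the boundary. A condition of this kind is common in the regularity theory of the bidomain operator [15]. It holds for all fiber fields when the anisotropy ratios are equal.

## 2. Preliminaries and well-posedness of the state equations

We write $\|\cdot\|$ for the norms of $L^2(\Omega)$ and of $\mathcal H=L^2(\Omega)^2$. Let $A_k$ denote the differential expression $-\nabla\cdot(\mathbf M_k\nabla\,\cdot)$, and set

$$m_k(x,\xi)=\mathbf M_k(x)\xi\cdot\xi,\qquad m=\frac{m_im_e}{m_i+m_e},\qquad m(x,0)=0 .$$

The function $m$ is homogeneous of degree two in $\xi$, and smooth and positive for $\xi\ne0$. Hence $m$ and $\nabla_\xi m$ are locally Lipschitz on $\overline\Omega\times\mathbb R^d$.

For $F\in H^1(\Omega)$ and a pattern $f$, consider the problem

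$$
\begin{aligned}
&(A_i+A_e)\phi+\gamma(\phi-\psi)=-A_iF,\qquad A_s\psi+\gamma(\psi-\phi)=f\quad\text{in }\Omega,\\
&\big(\mathbf M_i\nabla(F+\phi)+\mathbf M_e\nabla\phi\big)\cdot\mathbf n=0,\qquad \mathbf M_s\nabla\psi\cdot\mathbf n=0\quad\text{on }\partial\Omega .
\end{aligned}
\tag{2.1}
$$

By the Lax–Milgram lemma it has a unique weak solution with $\int_\Omega\phi=0$. The solution is smooth on $\overline\Omega$ when $F$ is. We denote it by $(\phi_F,\psi_F)$ when $f=0$, and by $(\phi^f,\psi^f)$ when $F=0$. Define

$$q(F,\varphi)=\int_\Omega\mathbf M_i\nabla(F+\phi_F)\cdot\nabla\varphi\,dx .$$

Testing (2.1) with $(\phi_\varphi,\psi_\varphi)$ gives

$$q(F,\varphi)=\int_\Omega \mathbf M_i\nabla(F+\phi_F)\cdot\nabla(\varphi+\phi_\varphi)+\mathbf M_e\nabla\phi_F\cdot\nabla\phi_\varphi+\mathbf M_s\nabla\psi_F\cdot\nabla\psi_\varphi+\gamma(\phi_F-\psi_F)(\phi_\varphi-\psi_\varphi).$$

Thus $q$ is symmetric, and

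$$c\|\nabla F\|^2\le q(F,F)\le C\|\nabla F\|^2 .\tag{2.2}$$

Let $A:H^1(\Omega)\to H^1(\Omega)'$ be the associated operator. The *activating function* of the pattern $p$ is

$$\zeta=\zeta_p=-A_i\phi^p\in C^\infty(\overline\Omega).$$

The map $p\mapsto\zeta_p$ is linear and continuous in the $C^\infty$ topology.

Subtracting the first two equations of (1.1) shows that, up to a common constant, $u_e=\phi_v+I\phi^p$ and $u_s=\psi_v+I\psi^p$. By (H2), $\mathbf M_i\nabla\phi^p\cdot\mathbf n=0$ on $\partial\Omega$. The first equation therefore becomes $\partial_tv+Av+I_{\rm ion}=I\zeta$. We remove the quadratic term by putting $z=v-v_*$, where $v_*=(1+\theta)/3$. With suitable constants $c_0,c_1$, we obtain

$$\partial_tz+Az+\kappa z^3+c_1z+c_0+\kappa w=I(t)\zeta,\qquad \partial_tw=a(z+v_*)-bw .\tag{2.3}$$

**Definition 2.1.** A *weak solution* is a pair $U=(z,w)\in C([0,T];\mathcal H)$, with $z\in L^2(0,T;H^1(\Omega))\cap L^4(\Omega_T)$, that satisfies (2.3) in the sense of distributions in time with values in $H^1(\Omega)'\times L^2(\Omega)$. It is *free* if $I=0$.

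**Proposition 2.1.** *For every $U(0)\in\mathcal H$ and $I\in L^\infty(0,T)$ there is a unique weak solution. The following statements hold, with constants $L,C$ independent of the initial data and the waveforms.*

(a) *Any two solutions satisfy*
$$\|U(t)-\tilde U(t)\|\le e^{Lt}\Big(\|U(0)-\tilde U(0)\|+\|\zeta\|\int_0^t|I-\tilde I|\Big).$$

(b) *Let $\tau\le1$ and $Y\in C^1([0,\tau];W^{1,\infty}(\Omega))$, with $Y(0)=z(0)$. Then, for $t\le\tau$,*
$$\|z(t)-Y(t)\|+\|w(t)-w(0)\|\le C\int_0^\tau\big(\|\partial_tY+\kappa Y^3-I\zeta\|+\|Y\|+\|w(0)\|+1\big)+C\|\nabla Y\|_{L^2(\Omega_\tau)} .$$

(c) *Let $U_n$ and $U$ be free solutions, with $z_n(0)\rightharpoonup z(0)$ weakly and $w_n(0)\to w(0)$ strongly in $L^2(\Omega)$. Then $U_n(t)\to U(t)$ in $\mathcal H$ for every $t>0$.*

**Proof.** Existence and the energy identity follow from (2.2) by the Galerkin method, as in [2,5,7]. We shall repeatedly use the inequality

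$$\big((y+e)^3-y^3\big)e\ \ge\ \max\{\tfrac14e^4,\ \tfrac34y^2e^2\},\qquad y,e\in\mathbb R .\tag{2.4}$$

For (a) and uniqueness, test the difference of the two systems with $U-\tilde U$, discard the cubic term by (2.4), and apply Gronwall's lemma. For (b), proceed in the same way with $(z-Y,\,w-w(0))$, using $|q(Y,e)|\le q(e,e)+\frac14q(Y,Y)$.

In (c), the energy estimate bounds $z_n$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\cap L^4(\Omega_T)$. It also bounds $\partial_tz_n$ in $L^{4/3}(0,T;(H^1)')$. By the Aubin–Lions lemma and uniqueness, $z_n\to z$ in $L^2(\Omega_T)$. Hence $w_n\to w$ in $C([0,T];L^2)$. Every subsequence has a further subsequence along which $U_n(s)\to U(s)$ for almost every $s$, and (a) extends the convergence to all $t>0$. □

Comparison with the rest state in (a) shows that free solutions satisfy

$$\|U(t)\|\le C(1+\|U(0)\|),\qquad 0\le t\le1.\tag{2.5}$$

The next lemma describes the action of $A$ on fine stripes.

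**Lemma 2.1.** *Let $\sigma\in C^\infty(\overline\Omega)$. Let $g(s,x,y)$ be smooth on $[0,1]\times\overline\Omega\times\mathbb R$ and $2\pi$-periodic in $y$, and write $g_\varepsilon(s,x)=g(s,x,\sigma(x)/\varepsilon)$. Then*

$$\varepsilon^2q(g_\varepsilon,\varphi)=\int_\Omega r_\varepsilon\varphi+\int_{\partial\Omega}b_\varepsilon\varphi,\qquad\varphi\in H^1(\Omega),$$

*where, uniformly in $s$ as $\varepsilon\to0$,*

$$\|b_\varepsilon\|_{L^\infty(\partial\Omega)}\le C\varepsilon,\qquad \big\|r_\varepsilon+m(x,\nabla\sigma)(\partial_y^2g)_\varepsilon\big\|\to0 .$$

**Proof.** Put $F=g_\varepsilon$ and $\phi=\phi_F$. Integration by parts gives the formula with

$$r_\varepsilon=\varepsilon^2A_i(F+\phi),\qquad b_\varepsilon=\varepsilon^2\mathbf M_i\nabla(F+\phi)\cdot\mathbf n .$$

By (H2), $\mathbf M_i\mathbf n=\beta(\mathbf M_i+\mathbf M_e)\mathbf n$ with $0<\beta<1$. The boundary condition in (2.1) then yields $b_\varepsilon=\varepsilon^2(1-\beta)\mathbf M_i\nabla F\cdot\mathbf n=O(\varepsilon)$.

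In the rest of the proof, $m_k$ and $m$ are evaluated at $(x,\nabla\sigma)$. For every fixed smooth function $h$,

$$\varepsilon^2A_k(hF)=-h\,m_k(\partial_y^2g)_\varepsilon+O(\varepsilon)\quad\text{uniformly on }\Omega .$$

Take a smooth $\chi$ with $0\le\chi\le1$ and compact support in $\{x\in\Omega:\nabla\sigma\ne0\}$. Set $h=\chi m_i/(m_i+m_e)$ and $\tilde\phi=\phi+hF$. The $H^1$ norms of $\phi$, $\psi_F$ and $\tilde\phi$ are $O(\varepsilon^{-1})$. Hence (2.1) gives

$$\varepsilon^2(A_i+A_e)\tilde\phi=(1-\chi)m_i(\partial_y^2g)_\varepsilon+O(\varepsilon)\quad\text{in }L^2(\Omega).$$

The conormal derivative of $\tilde\phi$ is $-\mathbf M_i\nabla F\cdot\mathbf n$. It is $O(\varepsilon^{-1})$ in $L^2(\partial\Omega)$ and $O(\varepsilon^{-2})$ in $H^1(\partial\Omega)$, hence $O(\varepsilon^{-3/2})$ in $H^{1/2}(\partial\Omega)$. The $H^2$ estimate for the Neumann problem implies

$$\varepsilon^2\|\tilde\phi\|_{H^2}\le C\big\|(1-\chi)|\nabla\sigma|^2\big\|+C_\chi\varepsilon^{1/2},$$

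with $C$ independent of $\chi$. Finally,

$$r_\varepsilon=\varepsilon^2A_i\big((1-h)F\big)+\varepsilon^2A_i\tilde\phi,\qquad (1-h)m_i=m+(1-\chi)\frac{m_i^2}{m_i+m_e}.$$

It follows that

$$\limsup_{\varepsilon\to0}\,\sup_s\|r_\varepsilon+m(\partial_y^2g)_\varepsilon\|\le C\big\|(1-\chi)|\nabla\sigma|^2\big\| .$$

The right side is arbitrarily small for a suitable $\chi$. □

## 3. The control problem

Given a pattern $p$, define

$$\sigma_0=\zeta_p^2,\qquad O=\{x\in\Omega:\nabla\sigma_0(x)\ne0\},\qquad X=\nabla_\xi m(x,\nabla\sigma_0)\cdot\nabla .$$

The vector field $X$ is smooth on $O$. By Euler's identity $X\sigma_0=2m(x,\nabla\sigma_0)>0$ on $O$, so $X$ does not vanish there. Put $\sigma_n=X^n\sigma_0$ on $O$.

**Definition 3.1.** The pattern $p$ is *resolving* if $\Omega\setminus O$ has measure zero and the functions $\sigma_n$, $n\ge0$, separate the points of $O$.

This condition involves only the conductivities and the solution of the static problem (2.1). Some condition is necessary. If the tissue and the pattern are invariant under a reflection, then symmetric states remain symmetric for every waveform. Our first theorem shows that resolving patterns are the rule, in every tissue.

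For an open ball $B$ with $\overline B\subset\Omega$, let $\mathcal P_B$ be the Fréchet space of patterns supported in $\overline B$.

**Theorem 3.1** *(Generic patterns). Assume* (H1)–(H2). *Let $p_0$ be any pattern and $B$ any such ball. Then $p_0+f$ is resolving for all $f$ in a dense $G_\delta$ subset of $\mathcal P_B$.*

Taking $p_0=0$ gives resolving patterns with arbitrarily small support. One can also start from an electrode pair $p_0$ and take $\overline B\subset\{p_0>0\}$. Small perturbations then keep the support and the signs of $p_0$.

The main results are the next two theorems.

**Theorem 3.2** *(Tracking). Assume* (H1)–(H2) *and let $p$ be resolving. Let $T,\delta>0$, $(v_0,w_0)\in\mathcal H$, $v_d\in L^2(\Omega_T)$ and $v_T\in L^2(\Omega)$. There is a waveform $I\in C_c^\infty(0,T)$ such that the solution of* (1.1) *satisfies*

$$\|v-v_d\|_{L^2(\Omega_T)}+\|v(T)-v_T\|<\delta .$$

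**Theorem 3.3** *(One waveform for all initial states). Assume* (H1)–(H2) *and let $p$ be resolving. Let $T,\delta>0$ and $(v_T,w_T)\in\mathcal H$. There is a waveform $I\in C_c^\infty(0,T)$ such that, for every $(v_0,w_0)\in\mathcal H$,*

$$\|v(T)-v_T\|+\|w(T)-w_T-e^{-bT}w_0\|\le\delta\big(1+\|(v_0,w_0)\|\big).$$

For a measurable observation set $\Omega_o\subset\Omega$ and $\alpha>0$, consider the cost

$$J_\alpha(I)=\frac12\int_0^T\Big(\int_{\Omega_o}|v-v_d|^2\,dx+\alpha\int_\Omega|I(t)p(x)|^2\,dx\Big)dt .$$

For $v_d=0$ this is the functional of [2], restricted to a fixed pattern supported in the control region.

**Corollary 3.1.** *Assume* (H1)–(H2) *and let $p$ be resolving.*

(i) *For every $T>0$, the set of states reachable at time $T$ from any initial state is dense in $\mathcal H$.*

(ii) *For all $T$, $\Omega_o$, $v_d$ and initial data, $\inf_IJ_\alpha(I)\to0$ as $\alpha\to0$.*

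(iii) *For every $T>0$ and every initial state, some waveform supported in $(0,T)$ makes the solution converge exponentially to rest. Moreover, there is $r>0$ such that, whenever $e^{-bT}\varrho<r$, a single such waveform does this for all initial states with $\|(v_0,w_0)\|\le\varrho$.*

## 4. Instantaneous changes of the potential

In this section $p$ is an arbitrary pattern until Theorem 4.1. For $U=(z,w)$ and $\eta\in L^2(\Omega)$, we abbreviate $(z+\eta,w)$ by $U+\eta$. For $U,U'\in\mathcal H$ set

$$D(U,U')=\inf\big\{\tau+\|z\|_{L^2(\Omega_\tau)}+\|U(\tau)-U'\|\big\}.$$

The infimum is taken over all $\tau\ge0$ and $I\in L^\infty(0,\tau)$, and $U(\cdot)=(z,w)$ is the solution starting from $U$.

The choice $\tau=0$, and the concatenation of two waveforms together with Proposition 2.1(a), give

$$D(U,U')\le\|U-U'\|,\qquad D(U,U'')\le 2e^LD(U,U')+D(U',U'')\quad\text{if }D(U',U'')<1 .\tag{4.1}$$

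The constant does not depend on the size of the states. We also have

$$z_n\rightharpoonup z,\quad w_n\to w\quad\Longrightarrow\quad D\big((z_n,w_n),(z,w)\big)\to0 .\tag{4.2}$$

Indeed, let the solutions run freely for a time $t\le1$. By (2.5) and Proposition 2.1(c), the upper limit in (4.2) is at most $t+C\sqrt t+\|U(t)-U(0)\|$, where $U(0)=(z,w)$. This tends to zero with $t$.

The space of *instantaneous directions* is

$$\mathcal F=\{\eta\in L^2(\Omega): D(U,U+\lambda\eta)=0\ \text{ for all }U\in\mathcal H,\ \lambda\in\mathbb R\}.$$

By (4.1), $\mathcal F$ is a closed linear subspace, and it suffices to verify its defining property for a dense set of states $U$.

**Lemma 4.1.** *We have $\zeta\in\mathcal F$. If $\eta_1,\eta_2,\eta_3\in\mathcal F$ are Lipschitz, then $\eta_1\eta_2\eta_3\in\mathcal F$.*

**Proof.** Let $U=(z_0,w_0)$ with $z_0$ smooth. Apply Proposition 2.1(b) with $I=\lambda/\tau$ and $Y=z_0+\lambda t\zeta/\tau$. This gives $D(U,U+\lambda\zeta)\le C\sqrt\tau$ for every small $\tau$, so $\zeta\in\mathcal F$.

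Next let $\eta\in\mathcal F$ be Lipschitz and let $R$ be large. Consider the free solution from $U+R\eta$ for $0\le t\le R^{-3}$, and put $Y=z_0+R\eta-\kappa R^3t\eta^3$. Then $\|\partial_tY+\kappa Y^3\|=O(R^2)$ and $\|Y\|_{H^1}=O(R)$. Proposition 2.1(b) yields

$$D\big(U+R\eta,\ U+R\eta-\kappa\eta^3\big)=O(R^{-1/2}).$$

Since $\pm R\eta\in\mathcal F$, (4.1) gives $D(U,U-\kappa\eta^3)=0$. Replacing $\eta$ by $\lambda\eta$, we get $\eta^3\in\mathcal F$. The general case follows by polarization. □

Define $\mathcal B=\{\sigma\in W^{1,\infty}(\Omega):\zeta\sigma\in\mathcal F\}$.

**Lemma 4.2.** *If $f$ is Lipschitz and $\zeta^3f\in\mathcal F$, then $f\in\mathcal B$. The space $\mathcal B$ is an algebra containing $1$ and $\zeta^2$. It contains $\Psi(f_1,\dots,f_k)$ whenever $f_1,\dots,f_k\in\mathcal B$ and $\Psi$ is locally Lipschitz.*

**Proof.** If $\zeta^3f\in\mathcal F$, then $\zeta^{2n+3}f\in\mathcal F$ for all $n\ge0$ by Lemma 4.1. For $M>\|\zeta\|_\infty$, the functions $\zeta\big(1-(1-\zeta^2/M^2)^n\big)f$ are linear combinations of these, and they converge uniformly to $\zeta f$. Thus $f\in\mathcal B$.

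Lemma 4.1 shows that $1,\zeta^2\in\mathcal B$. If $f_1,f_2\in\mathcal B$, it also gives $\zeta^3f_1f_2=\zeta(\zeta f_1)(\zeta f_2)\in\mathcal F$, so $f_1f_2\in\mathcal B$. The last assertion follows by approximating $\Psi$ locally uniformly by polynomials. □

So far we have only produced functions of $\zeta$. The following proposition is the step that distinguishes points on the same level set.

**Proposition 4.1** *(Rectification of stripes). If $\sigma\in\mathcal B\cap C^\infty(\overline\Omega)$, then $m(\cdot,\nabla\sigma)\in\mathcal B$.*

**Proof.** Fix $U=(z_0,w_0)\in\mathcal H$, $\lambda\in\mathbb R$ and a small $s_0>0$. Set $\rho=\lambda\zeta$, $G(y)=1+\cos y$, and

$$g(s,x,y)=\frac{\rho(x)G(y)}{\sqrt{1+2\kappa s\rho(x)^2G(y)^2}},\qquad\text{so that}\quad \partial_sg=-\kappa g^3 .$$

The subscript $\varepsilon$ will mean evaluation at $y=\sigma(x)/(s_0\varepsilon)$. For each $s$, the function $g_\varepsilon(s)$ is $\zeta$ times a smooth function of $(\zeta^2,\sigma)$. Hence $g_\varepsilon(s)\in\mathcal F$ by Lemma 4.2.

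Let $(z,w)$ be the free solution starting from $U+\varepsilon^{-2}g_\varepsilon(0)$. In the fast time $s=t/\varepsilon^4\in[0,s_0]$, write

$$z=\varepsilon^{-2}g_\varepsilon+e,\qquad e(0)=z_0 .$$

Then

$$\partial_se+\varepsilon^4Ae+3\kappa g_\varepsilon^2e+3\kappa\varepsilon^2g_\varepsilon e^2+\kappa\varepsilon^4e^3=-\varepsilon^2Ag_\varepsilon-\varepsilon^4(c_1z+c_0+\kappa w).\tag{4.3}$$

By (2.5), $\|(z,w)\|=O(\varepsilon^{-2})$. So the last term in (4.3) is $O(\varepsilon^2)$ in $L^2(\Omega)$, and $\|w-w_0\|=O(\varepsilon^2)$. In the next two steps the constants may depend on $s_0$, but not on $\varepsilon$.

*A priori estimates.* Test (4.3) with $e$. We use (2.2), (2.4) and Lemma 2.1 with the phase $\sigma/s_0$, and obtain

$$\frac12\frac d{ds}\|e\|^2+c\varepsilon^4\|\nabla e\|^2+\frac\kappa4\varepsilon^4\|e\|_{L^4}^4\le C\|e\|+C\varepsilon\|e\|_{L^2(\partial\Omega)} .$$

The trace inequality gives

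$$\varepsilon\|e\|_{L^2(\partial\Omega)}\le C\|e\|^{1/2}\big(\varepsilon^2\|e\|_{H^1}\big)^{1/2}\le C\|e\|+C\varepsilon^2\|\nabla e\| .$$

By the inequalities of Young and Gronwall,

$$\sup_{s\le s_0}\|e\|^2+\varepsilon^4\int_0^{s_0}\big(\|\nabla e\|^2+\|e\|_{L^4}^4\big)\,ds\le C .\tag{4.4}$$

*Passage to the limit.* Define

$$k(s,x,y)=\exp\Big(-3\kappa\int_s^{s_0}g(s',x,y)^2\,ds'\Big).$$

Then $\partial_sk=3\kappa g^2k$ and $k(s_0)=1$. Test (4.3) with $\varphi k_\varepsilon$, where $\varphi\in C_c^\infty(\Omega)$, and integrate over $(0,s_0)$. The term $3\kappa g_\varepsilon^2e$ cancels against the derivative of $k_\varepsilon$. Since $\|\nabla(\varphi k_\varepsilon)\|=O(\varepsilon^{-1})$, (4.4) gives

$$\varepsilon^4\int_0^{s_0}|q(e,\varphi k_\varepsilon)|=O(\varepsilon),\qquad \varepsilon^2\int_0^{s_0}\|e\|^2=O(\varepsilon^2),\qquad \varepsilon^4\int_0^{s_0}\|e\|_{L^3}^3=O(\varepsilon).$$

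By Lemma 2.1 and the homogeneity of $m$, we conclude that

$$\int_\Omega e(s_0)\varphi=\int_\Omega z_0k_\varepsilon(0)\varphi+s_0^{-2}\int_0^{s_0}\!\!\int_\Omega m(x,\nabla\sigma)\,(k\,\partial_y^2g)_\varepsilon\,\varphi+o(1).$$

Let $\langle\cdot\rangle$ denote the mean over a period in $y$. On the set $\{\nabla\sigma\ne0\}$, the function $(k\,\partial_y^2g)_\varepsilon$ converges weakly to $\langle k\,\partial_y^2g\rangle$. This follows by Fourier expansion in $y$ and the Riemann–Lebesgue lemma, with $\sigma$ as a local coordinate. On the complement, the factor $m(x,\nabla\sigma)$ vanishes. Along a subsequence, $k_\varepsilon(0)$ converges weakly-$*$ in $L^\infty$ to some $k_*$. Therefore

$$e(s_0)\rightharpoonup e_*:=k_*z_0+m(x,\nabla\sigma)\,s_0^{-2}\int_0^{s_0}\langle k\,\partial_y^2g\rangle\,ds\quad\text{in }L^2(\Omega).$$

*The residue.* From now on the constants are independent of $s_0$. Uniformly in $(x,y)$ and $s\le s_0$,

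$$k=1-3\kappa(s_0-s)\rho^2G^2+O(s_0^2),\qquad\partial_y^2g=\rho G''+O(s_0).$$

In particular $\|k_*-1\|_\infty\le Cs_0$. Since $\langle\partial_y^2g\rangle=0$ and $\langle G^2G''\rangle=-1$,

$$\langle k\,\partial_y^2g\rangle=\langle(k-1)\partial_y^2g\rangle=3\kappa(s_0-s)\rho^3+O(s_0^2).$$

Consequently

$$\|e_*-z_0-\eta\|\le Cs_0,\qquad\text{where }\ \eta=\tfrac32\kappa\lambda^3\zeta^3m(x,\nabla\sigma).\tag{4.5}$$

*Conclusion.* Let $w_\varepsilon$ be the value of $w$ at $s=s_0$, and consider the chain

$$U\to U+\varepsilon^{-2}g_\varepsilon(0)\to\big(\varepsilon^{-2}g_\varepsilon(s_0)+e(s_0),w_\varepsilon\big)\to(e(s_0),w_\varepsilon)\to(e_*,w_0)\to U+\eta .$$

On the first and third links $D$ vanishes, because $g_\varepsilon(s)\in\mathcal F$. On the second link the free solution gives

$$D\le s_0\varepsilon^4+\Big(\int_0^{s_0}\|g_\varepsilon+\varepsilon^2e\|^2ds\Big)^{1/2}\le C\sqrt{s_0}+o(1).$$

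On the fourth link $D\to0$ by (4.2), and on the fifth $D\le Cs_0$ by (4.5). Using (4.1) and letting $\varepsilon\to0$, we find $D(U,U+\eta)\le C\sqrt{s_0}$.

Since $s_0$, $\lambda$ and $U$ are arbitrary, $\zeta^3m(\cdot,\nabla\sigma)\in\mathcal F$. Lemma 4.2 completes the proof. □

**Theorem 4.1.** *If $p$ is resolving, then $\mathcal F=L^2(\Omega)$.*

**Proof.** Let $\sigma\in\mathcal B\cap C^\infty(\overline\Omega)$. By Proposition 4.1, the functions

$$t^{-1}\big(m(x,\nabla\sigma_0+t\nabla\sigma)-m(x,\nabla\sigma_0)\big)$$

belong to $\mathcal B$. As $t\to0$ they converge uniformly to the Lipschitz function $X\sigma$. Hence $X\sigma\in\mathcal B$.

Choose a smooth $\chi$ on $\mathbb R$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Put $\chi_l=\chi\big(l\,m(x,\nabla\sigma_0)\big)$ for $l\in\mathbb N$. Then $\chi_l\in\mathcal B$, and $\chi_lX$ is a smooth vector field on $\overline\Omega$. It follows that $\chi_lX$ maps $\mathcal B\cap C^\infty(\overline\Omega)$ into itself, so $(\chi_lX)^n\sigma_0\in\mathcal B$. This function equals $\sigma_n$ on the open set $\{x\in\Omega:m(x,\nabla\sigma_0)>1/l\}$. These sets exhaust $O$, so $\mathcal B$ separates the points of $O$.

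Let $f\in C(\overline\Omega)$, $\delta>0$, and let $K\subset O$ be compact. By the Stone–Weierstrass theorem there is $\sigma\in\mathcal B$ with $|\sigma-f|\le\delta$ on $K$. By Lemma 4.2 we may truncate $\sigma$ so that $|\sigma|\le\|f\|_\infty$ everywhere. Then

$$\|\zeta\sigma-\zeta f\|\le C\big(\delta+\|f\|_\infty|\Omega\setminus K|^{1/2}\big).$$

Since $O$ has full measure, $\zeta f\in\mathcal F$. Finally $\zeta\ne0$ on $O$, so the functions $\zeta f$ are dense in $L^2(\Omega)$. □

## 5. Generic electrode patterns

We use the following unique continuation theorem. *Let $L_1,L_2$ be second order elliptic operators with smooth real coefficients on a connected open set. Let $u_1,u_2$ be smooth and satisfy $|L_1u_1|+|L_2u_2|\le C(|u_1|+|u_2|)$. If both functions vanish on a nonempty open subset, then they vanish identically.* This is the classical consequence of the Carleman estimate [17, Theorem 8.3.1]. That estimate holds for $L_1$ and $L_2$ with a common, sufficiently convexified weight, so the two inequalities can be added.

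Near a point $x$ of its support, a finitely supported distribution is a differential polynomial applied to the Dirac mass at $x$. We call the homogeneous part of highest degree of this polynomial the *symbol* of the distribution at $x$.

**Lemma 5.1.** *Let $\mu$ be a distribution with finite support in $\Omega$. Suppose that its symbol at some point $x$ is $P(\xi)=c\,(\nu\cdot\xi)^n$, with $c\ne0$, $\nu\in\mathbb R^d\setminus\{0\}$ and $n\ge0$. Then $\mu(\zeta_f)\ne0$ for some $f\in\mathcal P_B$.*

**Proof.** Suppose not. Define a distribution $\psi^*$ on $\Omega$ by $\psi^*(f)=\mu(\zeta_{f-\bar f})$, where $\bar f$ is the mean value of $f\in C_c^\infty(\Omega)$. By assumption $\psi^*$ is constant on $B$.

For $\varphi\in C_c^\infty(\Omega)$ put $\psi=\varphi+\gamma^{-1}(A_i+A_e)\varphi$. The pair $(\varphi,\psi)$ solves (2.1) with $F=0$ and $f=\mathcal L\varphi$, where

$$\mathcal L=\gamma^{-1}A_s(A_i+A_e)+A_s+A_i+A_e .$$

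Thus $\mathcal L\varphi$ is a pattern, and $\zeta_{\mathcal L\varphi}=-A_i\varphi$. This means that

$$\mathcal L^t\psi^*=-A_i\mu,\qquad \mathcal L^t=\gamma^{-1}(A_i+A_e)A_s+A_s+A_i+A_e .\tag{5.1}$$

Since $\mathcal L^t$ annihilates constants, we may subtract a constant from $\psi^*$ and assume that it vanishes on $B$.

Outside $\operatorname{supp}\mu$, the distribution $\psi^*$ is smooth by ellipticity. With $\phi^*=\psi^*+\gamma^{-1}A_s\psi^*$, it satisfies there

$$A_s\psi^*=\gamma(\phi^*-\psi^*),\qquad (A_i+A_e)\phi^*=\gamma(\psi^*-\phi^*).$$

The set $\Omega\setminus\operatorname{supp}\mu$ is connected, because $d\ge2$. By unique continuation, $\psi^*$ is supported in $\operatorname{supp}\mu$.

The right side of (5.1) is nonzero near $x$, so $x$ belongs to the support of $\psi^*$. Let $Q$ be its symbol there. Comparing the terms of highest order in (5.1) gives the polynomial identity

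$$(m_i+m_e)(x,\xi)\,m_s(x,\xi)\,Q(\xi)=\gamma\,m_i(x,\xi)\,c\,(\nu\cdot\xi)^n .$$

A positive definite quadratic form in $d\ge2$ variables is irreducible in $\mathbb R[\xi]$. The left side has at least two irreducible factors of degree two, counted with multiplicity. The right side has exactly one. This is a contradiction. □

**Proof of Theorem 3.1.** We work in the complete, separable, metrizable space $\mathcal P=p_0+\mathcal P_B$, and write $O_p$ for the set $O$ associated with $p$.

*The set $O_p$ has full measure.* Let $K\subset\Omega$ be compact and $l\in\mathbb N$. Consider the set of $p\in\mathcal P$ for which

$$|\{x\in K:\partial_1\zeta_p(x)=0\}|<1/l .$$

It is open, since the measure of the zero set is upper semicontinuous under uniform convergence. By Lemma 5.1 and compactness, there are $f_1,\dots,f_N\in\mathcal P_B$ such that the functions $\partial_1\zeta_{f_k}$ have no common zero in $K$. For fixed $p$ and $x\in K$, the equation $\partial_1\zeta_{p+\sum t_kf_k}(x)=0$ defines a hyperplane of parameters $t\in\mathbb R^N$. By Fubini's theorem, the zero set in $K$ is null for almost every $t$. So our open set is dense.

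Taking a countable intersection, we obtain a residual set of $p$ for which $\nabla\zeta_p\ne0$ almost everywhere. For these $p$ also $\zeta_p\ne0$ almost everywhere, since a gradient vanishes almost everywhere on a level set. Hence $O_p$ has full measure.

*Linearization.* On the open set

$$\mathcal N=\{(p,x,x')\in\mathcal P\times\Omega^2: x,x'\in O_p,\ x\ne x'\}$$

define

$$\Theta(p,x,x')=\big(\sigma_n(x)-\sigma_n(x')\big)_{n=0}^{2d}\in\mathbb R^{2d+1}.$$

We claim that the partial derivative $\partial_p\Theta:\mathcal P_B\to\mathbb R^{2d+1}$ is onto at each point of $\mathcal N$. Let a dot denote differentiation with respect to $p$ in the direction $f$, and recall that $\sigma_1=2m(x,\nabla\sigma_0)$. Then

$$\dot\sigma_0=2\zeta\zeta_f,\qquad\dot\sigma_1=2X\dot\sigma_0,\qquad\dot\sigma_{n+1}=X\dot\sigma_n+\dot X\sigma_n .$$

The coefficients of $\dot X$ contain only $\zeta_f$ and $\nabla\zeta_f$. By induction, for $n\ge1$,

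$$\dot\sigma_n=4\zeta X^n\zeta_f+\text{terms of order less than $n$ in }\zeta_f .$$

A nontrivial linear relation between the components of $\partial_p\Theta$ would therefore give a distribution $\mu$, supported in $\{x,x'\}$, with $\mu(\zeta_f)=0$ for all $f\in\mathcal P_B$. Its symbol at $x$ would be a nonzero multiple of $(X(x)\cdot\xi)^n$, where $n$ is the largest index in the relation. Here we use that $\zeta(x)\neq0$ and $X(x)\neq0$. Lemma 5.1 excludes this, and the claim follows.

*Separation of points.* Fix a point of $\mathcal N$. Choose a subspace $E\subset\mathcal P_B$ of dimension $2d+1$ on which $\partial_p\Theta$ is invertible at that point. It remains invertible on an open set $\mathcal N_E\subset\mathcal N$. This set contains a neighborhood $\mathcal V\times K$ of the point, with $\mathcal V$ closed and $K$ compact. The set

$$\mathcal Z=\{p\in\mathcal V:\Theta(p,x,x')=0\text{ for some }(x,x')\in K\}$$

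is closed. For any $p$, the set

$$\{(f,x,x')\in E\times\Omega^2:(p+f,x,x')\in\mathcal N_E,\ \Theta(p+f,x,x')=0\}$$

is empty or a smooth manifold of dimension $2d$. Its projection to $E$ has measure zero and contains $\{f\in E:p+f\in\mathcal Z\}$. Thus $\mathcal Z$ has empty interior.

Countably many of these neighborhoods cover $\mathcal N$. Hence, for a residual set of $p$, the map $\Theta(p,\cdot,\cdot)$ has no zero, and $\sigma_0,\dots,\sigma_{2d}$ separate the points of $O_p$. Together with the first step, this proves the theorem. □

## 6. Tracking and defibrillation

**Proof of Theorem 3.2.** By density we may assume that $v_d$ is smooth on $\overline{\Omega_T}$ and that $v_d(T)=v_T$. By Proposition 2.1(a), it suffices to construct a bounded waveform, since it can then be approximated in $L^1(0,T)$. Put $z_d=v_d-v_*$ and $t_k=kT/N$, with $N$ large. The constants below do not depend on $N$ or $k$.

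Suppose the waveform is defined up to $t_k$. By Theorem 4.1,

$$D\big(U(t_k),(z_d(t_k),w(t_k))\big)=0 .$$

So we can continue the waveform on an interval $(t_k,t_k+\tau_k)$ in such a way that

$$\tau_k+\|z\|_{L^2(\Omega\times(t_k,t_k+\tau_k))}+\big\|U(t_k+\tau_k)-(z_d(t_k),w(t_k))\big\|<N^{-2}.$$

Set $I=0$ on $(t_k+\tau_k,t_{k+1})$. Proposition 2.1(a), and Proposition 2.1(b) with $Y\equiv z_d(t_k)$, give

$$\|v(t)-v_d(t)\|\le CN^{-1/2}+CN^{-1}\|w(t_k)\|,\qquad t_k+\tau_k\le t\le t_{k+1}.\tag{6.1}$$

The equation for $w$ then yields

$$\|w(t_{k+1})\|\le\|w(t_k)\|+a\int_{t_k}^{t_{k+1}}\|v\|\,dt\le\|w(t_k)\|+CN^{-1}\big(1+\|w(t_k)\|\big).$$

Hence $\|w(t_k)\|\le C$ for all $k$, and the right side of (6.1) is $O(N^{-1/2})$. Each of the $N$ intervals $(t_k,t_k+\tau_k)$ contributes $O(N^{-2})$ to $\|v-v_d\|_{L^2(\Omega_T)}^2$. Therefore

$$\|v-v_d\|_{L^2(\Omega_T)}+\|v(T)-v_T\|\le CN^{-1/2}.\qquad\square$$

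For Theorem 3.3 we combine tracking with the damping caused by a strong stimulus. This effect is familiar from high-frequency stimulation of the FitzHugh–Nagumo model [21].

**Proof of Theorem 3.3.** *The reference solution.* Choose $f\in C^\infty(\overline\Omega)$ and $t_1\in(0,T)$ such that

$$\Big\|\frac ab(1-e^{-bT})f-w_T\Big\|<\frac\delta2,\qquad\int_0^Te^{bt}\operatorname{sgn}(t_1-t)\,dt=0 .$$

Let $K\ge2\|f-v_*\|_\infty$ be large, and set

$$v_d=f+K\operatorname{sgn}(t_1-t),\qquad\Lambda=\frac{3\kappa K^2}{64}.$$

Then $|v_d-v_*|\ge K/2$. Apply Theorem 3.2 with initial state $(0,0)$, targets $v_d$ and $v_T$, and an accuracy $\delta'$ to be chosen after $K$. Call the resulting solution $(\bar v,\bar w)$. Since $\bar w(T)=a\int_0^Te^{-b(T-t)}\bar v\,dt$, for small $\delta'$ we have

$$\|\bar v(T)-v_T\|+\|\bar w(T)-w_T\|\le\delta .\tag{6.2}$$

Let $E_t=\{x:|\bar v(x,t)-v_*|<K/4\}$. Then $|E_t|\le16K^{-2}\|\bar v(t)-v_d(t)\|^2$. By the embedding $H^1\subset L^4$ and (2.2),

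$$\int_{E_t}\varphi^2\le C_*|E_t|^{1/2}\big(q(\varphi,\varphi)+\|\varphi\|^2\big),\qquad\varphi\in H^1(\Omega).$$

Let $S$ be the set of times at which $C_*\Lambda|E_t|^{1/2}\le1$. For small $\delta'$, the complement of $S$ in $(0,T)$ has measure at most $1/\Lambda$.

*Contraction.* Let $(v,w)$ be the solution with the same waveform and any initial state $(v_0,w_0)$. Put $\hat v=v-\bar v$ and $\hat w=w-\bar w$. By (2.4),

$$\frac12\frac d{dt}\|\hat v\|^2+q(\hat v,\hat v)+\frac{3\kappa}4\int_\Omega(\bar v-v_*)^2\hat v^2\le|c_1|\,\|\hat v\|^2+\kappa\|\hat w\|\,\|\hat v\| .$$

The term containing the integral is at least $\Lambda\|\hat v\|^2-\Lambda\int_{E_t}\hat v^2$. With $C_1=|c_1|+1$, it follows that

$$\frac12\frac d{dt}\|\hat v\|^2\le\big(C_1-\Lambda\mathbf 1_S(t)\big)\|\hat v\|^2+\kappa\|\hat w\|\,\|\hat v\| .$$

Proposition 2.1(a) gives $\|\hat w\|\le e^{LT}\|(v_0,w_0)\|$. For $\Lambda\ge2C_1$, Gronwall's lemma yields

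$$\|\hat v(t)\|\le3e^{-\Lambda t/2}\|v_0\|+6\kappa e^{LT}\Lambda^{-1}\|(v_0,w_0)\| .$$

Since $\hat w(T)=e^{-bT}w_0+a\int_0^Te^{-b(T-t)}\hat v\,dt$, we obtain

$$\|\hat v(T)\|+\|\hat w(T)-e^{-bT}w_0\|\le C_T\Lambda^{-1}\|(v_0,w_0)\|,$$

with $C_T$ independent of $K$. Choose $K$ so that $C_T\Lambda^{-1}\le\delta$, and add (6.2). □

**Proof of Corollary 3.1.** Statement (i) follows from Theorem 3.3, with $w_T$ replaced by $w_T-e^{-bT}w_0$. For (ii), the waveform of Theorem 3.2 gives $\limsup_{\alpha\to0}\inf J_\alpha\le\delta^2/2$ for every $\delta>0$.

For (iii), free solutions satisfy

$$\frac12\frac d{dt}\Big(\|v\|^2+\frac\kappa a\|w\|^2\Big)+q(v,v)+\frac{\kappa b}a\|w\|^2+\kappa\int_\Omega v^2(v-1)(v-\theta)=0 .$$

We have $v^2(v-1)(v-\theta)\ge\frac\theta2v^2-C|v|^{2+4/d}$. The Gagliardo–Nirenberg inequality gives $\int_\Omega|v|^{2+4/d}\le C\|v\|^{4/d}\|v\|_{H^1}^2$. Hence there is $r>0$ such that every free solution with $\|(v,w)(0)\|\le r$ decays exponentially. It remains to reach this ball at time $T$. For a given initial state we use (i). For all states of norm at most $\varrho$ we use Theorem 3.3, with zero target and $\delta(1+\varrho)\le r-e^{-bT}\varrho$. □

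**Remark 6.1.** Sections 4 and 6 use only (2.2) and Lemma 2.1 as properties of $A$. Both hold for $A=-\nabla\cdot(\mathbf M\nabla\,\cdot)$ with zero flux conditions, where $\mathbf M$ is smooth, symmetric and positive definite and $m=\mathbf M\xi\cdot\xi$. In that case Lemma 2.1 is an integration by parts. The proof of Theorem 3.1 also applies when $\zeta$ itself ranges over $C^\infty(\overline\Omega)$, and Lemma 5.1 is then trivial. So Theorems 3.2 and 3.3 hold for the monodomain FitzHugh–Nagumo equations with the single forcing $I(t)\zeta(x)$, for a residual set of profiles $\zeta\in C^\infty(\overline\Omega)$. Such a profile is nonzero almost everywhere. In the tridomain model it is produced by a localized current.

## 7. Conclusion

Under (H1)–(H2), one scalar waveform applied through a generic, arbitrarily small electrode pattern gives global approximate controllability of the tridomain model in any time. It also gives approximate tracking of any evolution of the transmembrane potential. In this setting the decrease of the optimal cost with $\alpha$, which was observed numerically in [2], continues all the way to zero. It does so even when the spatial shape of the current is frozen.

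We have not proved a low-voltage result. The waveforms constructed here are very large, the potential leaves the physiological range for short times, and the cubic growth of the ionic current is essential. We also give no estimate of the cost in terms of the accuracy. It would be useful to know what remains of these results under a bound on the current, for ionic models of Hodgkin–Huxley type, and without (H2), when the activating function has a component on the boundary. Another open question is whether two electrodes of prescribed shape are resolving for almost all positions.
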